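# Extrapolation with Random Fourier Features: Matching Bounds, Exact Power-Law Exponents, and the Onset of Flattening

Claude

*Autonomous unpublished manuscript*

## Abstract

A model extrapolates reliably when a small error on the training region forces a small error elsewhere. The worst ratio of the two mean squared errors is the transfer coefficient. For $m$ random Fourier features, Wei, Zampetakis, and Sous bounded it by a power of the distance, with exponent $4m-2$, and by a spectral quantity independent of distance. We give matching upper and lower bounds. For arbitrary frequencies in one dimension, an explicit product over frequency gaps determines the worst amplification of exponential sums within any distance, up to factors independent of that distance. For randomly drawn features in dimension $d$, we prove that the transfer coefficient is $(\Theta(1)\min\{R,n\ell\}/L)^{2n}$ with any prescribed probability. Here $R$ is the distance, $L\le n\ell$ the training width, $\ell$ the kernel length scale, and $n$ the least integer with $\binom{n+d}{d}\ge m$. The exponent is therefore $2n\sim2(d!\,m)^{1/d}$, and flattening begins at distance of order $n\ell$.

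## 1 Introduction

Predicting a physical observable in an unobserved phase requires control of a fitted model away from its training data. Wei, Zampetakis, and Sous [1] measure this control by the transfer coefficient $\Gamma$. Their main theorem concerns the span $\mathcal G_m$ of $m$ random Fourier features (RFFs) [2] on the line. For a training interval $P$ and an extrapolation interval $Q$ with convex hull $I$, it gives

$$
\Gamma(\mathcal G_m;P,Q)\le\min\left\{\left(\frac{C|I|}{|P|}\right)^{2(k-1)},\ \frac{\nu_Q}{\mu_P}\right\}.\tag{1}
$$

Here $k\le2m$ counts the distinct signed frequencies. The number $\mu_P$ is the smallest eigenvalue of the Gram matrix of the corresponding exponentials on $P$, and $\nu_Q\le k$ is the largest on $Q$. They extend (1) to rectangles by slicing, and leave open which exponents occur and when growth flattens.

The exponent in (1) cannot be lowered for all frequencies and phases at once (Remark 3.3). We therefore ask how fast $\Gamma$ grows for a given frequency set, and for a typical random draw.

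We prove three things.

1. For every frequency set on the line, a single product describes the growth from above and below. It recovers the power law in (1) and gives the exponent at each distance scale (Theorem 3.1).
2. For random features in any dimension, the exponent is exactly twice the least polynomial degree that provides $m$ coefficients. This lowers $4m-2$ to $2m-2$ on the line and to about $2\sqrt{2m}$ in the plane (Theorem 3.2).
3. For the same random features, we locate the onset of flattening at order $m^{1/d}$ kernel length scales, and give matching bounds on the height of the plateau (Theorem 3.2).

## 2 Problem Setup

For probability measures $P,Q$ on $\mathbb R^d$ and a function class $\mathcal F$, write

$$
\|g\|_P^2=\mathbb E_{x\sim P}|g(x)|^2,\qquad
\Gamma(\mathcal F;P,Q)=\sup_{0\ne g\in\mathcal F}\frac{\|g\|_Q^2}{\|g\|_P^2}.
$$

Intervals and axis-parallel cubes carry the uniform probability measure. A residual lying in $\mathcal F$ satisfies $\mathrm{MSE}_Q\le\Gamma\cdot\mathrm{MSE}_P$. We study the class

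$$
\mathcal G_m=\operatorname{span}_{\mathbb R}\{\cos(\omega_j\cdot x+b_j):1\le j\le m\}
$$

in two settings.

**Arbitrary frequencies.** Let $d=1$, let $\Lambda=\{\lambda_1,\dots,\lambda_k\}$ consist of distinct real numbers, and put $\mathcal E_\Lambda=\operatorname{span}_{\mathbb C}\{e^{i\lambda_jt}\}$. If $\Lambda=\{\pm\omega_j\}$, then $\mathcal G_m\subset\mathcal E_\Lambda$ for all phases. The proof of (1) also works through this larger space.

**Random frequencies.** Let $d\ge1$ and let all $\omega_j,b_j$ be independent. The phases are uniform on $[0,2\pi)$, and the frequencies have a common density satisfying

$$
\rho(\omega)\le A\,\ell^d\,(1+\ell^2|\omega|^2)^{-(d+1)/2}.\tag{2}
$$

This covers the Gaussian kernel, and Matérn kernels of smoothness at least $1/2$, with length scale $\ell$.

## 3 Extrapolation with Matching Bounds

### 3.1 Arbitrary Frequencies

> **Unresolved Frequencies Set the Exponent.** A neighboring frequency adds two to the exponent until the distance is large enough to resolve it.

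For a training interval of length $L$, define

$$
\mathcal N(a)=\sup_{\xi\in\mathbb R}\sum_{j=1}^k\frac{a^2}{a^2+(\xi-\lambda_j)^2},\qquad
\kappa=\min\{u\ge1:\mathcal N(4u/L)\le u\}.
$$

The number $\kappa\le k$ measures the size of the largest cluster that the training interval cannot resolve. An $h$-separated set has $\mathcal N(a)\le1+\pi a/h$. Hence $\kappa\le2$ whenever all gaps are at least $8\pi/L$, regardless of $k$. For $R\ge L$, set

$$
\Phi(R)=\max_j\prod_{l\ne j}\frac{(8\kappa/L)^2+(\lambda_l-\lambda_j)^2}{(8\kappa/R)^2+(\lambda_l-\lambda_j)^2}.
$$

**Theorem 3.1 (Two-sided bound for every frequency set).** *Let $P\subset I$ be intervals with a common endpoint and lengths $L<R$, and let $0<q\le R-L$. Then*

$$
\tfrac14e^{-8\kappa}\,\Phi(R)\ \le\ \sup_Q\Gamma(\mathcal E_\Lambda;P,Q)\ \le\ k\,e^{21\kappa}\,\Phi(R),
$$

*where $Q$ ranges over intervals of length $q$ in $I\setminus P$. The upper bound holds for every probability measure $Q$ on $I$. Moreover,*

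$$
\Phi(R)\le\min\left\{(R/L)^{2(k-1)},\ e^{8\kappa}/\mu_P\right\}.
$$

The upper bound applies to $\mathcal G_m$ under the hypotheses of (1). For $k\ge2$ it implies the first term of (1), and it implies the second up to a factor $ke^{29\kappa}$. The gain can be an arbitrarily large power of the distance. Take pairs of frequencies $jh\pm\varepsilon$, with $j$ in a finite set of integers, $h\ge16\pi/L$, and $0<\varepsilon\le1/L$. Then $\kappa\le4$ and the theorem gives $\Gamma\le Ck(R/L)^2$. As $\varepsilon\to0$, inequality (1) gives only $(CR/L)^{2(k-1)}$.

On log–log axes, the $j$th product in $\Phi$ has slope

$$
2\sum_{l\ne j}\frac{1}{1+\big(R(\lambda_l-\lambda_j)/8\kappa\big)^2}.
$$

Thus $\lambda_l$ contributes until $R$ reaches about $8\kappa/|\lambda_l-\lambda_j|$. The proof is in Appendix A.

### 3.2 Random Frequencies

> **Scaling Law for Random Features.** A typical draw of $m$ features has a power-law exponent of order $m^{1/d}$, and the power law persists over order $m^{1/d}$ length scales.

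**Theorem 3.2 (Exact exponent and flattening distance).** *Assume (2), let $m\ge2$, and let $n$ be the least integer with $\binom{n+d}{d}\ge m$. Let $P$ be a cube with center $x_0$ and side $L\le n\ell$. For each $\delta\in(0,1)$ there is a constant $C=C(d,A,\delta)$ with the following properties.*

*(a) With probability at least $1-\delta$, simultaneously for all $R\ge L$ and all probability measures $Q$ on $\{|x-x_0|\le R\}$,*

$$
\Gamma(\mathcal G_m;P,Q)\le\left(\frac{C\min\{R,n\ell\}}{L}\right)^{2n}.
$$

*(b) Fix $R>0$ and a probability measure $Q$ with $Q\{|x-x_0|\ge R\}\ge1/2$. With probability at least $1-\delta$,*

$$
\Gamma(\mathcal G_m;P,Q)\ge\left(\frac{\min\{R,n\ell\}}{CL}\right)^{2n}.
$$

For disjoint intervals, part (a) applies with $R=|I|$ and part (b) with $R=|I|/2$. The same is true for the rectangles of [1], after rescaling the axes so that $P$ is a square. In both cases, with probability at least $1-2\delta$,

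$$
\Gamma(\mathcal G_m;P,Q)^{1/(2n)}\asymp\frac{\min\{|I|,n\ell\}}{L},
$$

with constants independent of $m$, $L$, $\ell$, and the distance. For $m=8000$ features in the plane, a size used in [1], the exponent in (1) is $31998$ and the exponent here is $250$.

The main step recovers the coefficients of any $g\in\mathcal G_m$ from its derivatives of order at most $n$, with loss only $C^n$. This must hold even when there are exactly $m$ such derivatives. A union bound over the features would lose a factor of order $m^n$. We instead control most coefficients individually, and handle the remaining ones by a determinant inequality valid for all small subsets at once. The proof is in Appendix B.

**Remark 3.3 (Worst-case versus typical features).** Let $\Lambda=\{\pm\omega_j\}$ have $2m$ elements, all tending to zero. Then $\Phi(R)\to(R/L)^{4m-2}$. For any $g\in\mathcal E_\Lambda$, its real or imaginary part has a transfer ratio at least that of $g$, and belongs to $\mathcal G_m$ for suitable phases. By Theorem 3.1, the exponent in (1) is therefore necessary for adversarial frequencies and phases.

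## 4 Related Work

The power law in (1) rests on Nazarov's form of Turán's lemma [3]. Zhang [4] proved $|g(x)|\lesssim ke^{4k\operatorname{arcosh}x}\|g\|_{L^2[-1,1]}$ for $k$-term Fourier sums and $x\ge1$, which captures the worst-case growth just outside the interval. Both results depend on the frequencies only through their number. We take exponential weights and their orthonormal bases from Erdélyi [5] and Zhang [4]. Our Lemma A.2 is a frequency-dependent version of Zhang's first-moment argument, in the spirit of Bernstein inequalities for model spaces [6].

Frequency clusters also govern the smallest singular value of Fourier matrices [7, 8, 9]. Li's multiscale estimates [7] are the closest in form to Theorem 3.1. Those results concern $\mu_P$, which does not depend on the extrapolation distance.

The degree $n$ is familiar from the flat limit, where a fixed set of frequencies shrinks to a point [10, 11, 12]. Theorem 3.2 holds without that limit, uniformly in $m$ and at all distances. Ming and Yu [13] study approximation by random features on a fixed domain. Our division into sparse coefficient vectors and leave-one-out distances follows the strategy of Rudelson and Vershynin [14] for random matrices.

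## 5 Conclusion

For exponential sums on the line, the gaps between frequencies determine how error amplification grows with distance. For randomly drawn features, the growth is a power law with exponent $2n$, followed by a plateau beginning at distance of order $n\ell$. Lower bounds confirm both descriptions.

**Limitations.** The bounds match up to factors $ke^{O(\kappa)}$ and $C^{n}$, so they do not identify the best base of the power law. When $|I|/|P|$ is close to one, the bound of [4] can be smaller. The lower bound in Theorem 3.1 concerns the full exponential span and the worst position of $Q$ in $I$, whereas Theorem 3.2 treats $\mathcal G_m$ itself and a prescribed $Q$. Finally, we study the unregularized coefficient. The experiments in [1] use ridge penalties and a jittered eigenvalue problem, and we do not claim to predict their fitted slopes.

# Appendix

## A Proofs of the Bounds for Arbitrary Frequencies

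Translate and reflect so that $P=[0,L]$ and $I=[0,R]$. This leaves $\kappa$, $\Phi$, and $\mu_P$ unchanged. The Laplace transform of $g=\sum_jc_je^{i\lambda_jt}$ is $F(s)=\sum_jc_j/(s-i\lambda_j)$. For $a>0$, put

$$
E_a(g)=\int_0^\infty|g(t)|^2e^{-2at}\,dt=\frac1{2\pi}\int_{\mathbb R}|F(a+i\xi)|^2\,d\xi,
$$

$$
\Pi_j(a)=\prod_{l\ne j}\left(1+\frac{4a^2}{(\lambda_l-\lambda_j)^2}\right),\qquad
B_a(s)=\prod_{l=1}^k\frac{s-i\lambda_l}{s-2a-i\lambda_l}.
$$

Each factor of $B_a$ has modulus one on $\operatorname{Re}s=a$. The rational function $FB_a$ vanishes at infinity, and its poles are simple and lie on $\operatorname{Re}s=2a$.

The first lemma is a standard consequence of the Takenaka–Malmquist basis; compare [4, 5].

**Lemma A.1 (Values and coefficients).** *For $g\in\mathcal E_\Lambda$ and $t\ge0$,*

$$
|g(t)|^2\le2ak\,e^{2at}E_a(g),\qquad |c_j|^2\le2a\,\Pi_j(a)E_a(g).
$$

*For each $j$, some nonzero $g$ attains equality in the second inequality.*

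*Proof.* Let $g_j\in\mathcal E_\Lambda$ have Laplace transform

$$
F_j(s)=\frac{\sqrt{2a}}{s-i\lambda_j}\prod_{l<j}\frac{s-2a-i\lambda_l}{s-i\lambda_l}.
$$

Then $E_a(g_j)=1$. On $\operatorname{Re}s=a$ we have $\overline{s-i\lambda_j}=-(s-2a-i\lambda_j)$. For $j<j'$, the product $F_{j'}\overline{F_j}$ therefore agrees on this line with a rational function that is $O(|s|^{-2})$ and has no poles in $\operatorname{Re}s>0$. Its integral vanishes, so the $g_j$ form an orthonormal basis.

Since $g_j(0)=\lim_{s\to\infty}sF_j(s)=\sqrt{2a}$, Cauchy–Schwarz gives $|g(0)|^2\le2akE_a(g)$. Applying this to $g(t+\cdot)$ proves the first inequality.

Only $g_k$ contains the frequency $\lambda_k$, and its coefficient has squared modulus $2a\Pi_k(a)$. This proves the second inequality for $j=k$, with equality at $g_k$. Reordering the frequencies gives every $j$. ∎

**Lemma A.2 (Localization).** *If $T\ge L$ and $a=4\kappa/T$, then $E_a(g)\le2\int_0^T|g|^2$ for all $g\in\mathcal E_\Lambda$.*

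*Proof.* Let $G=FB_a$. Since $\mathcal N$ is nondecreasing, $\mathcal N(a)\le\kappa$. At $s=a+i\xi$,

$$
-F'\overline F=-G'\overline G+\frac{B_a'}{B_a}|F|^2,\qquad
\frac{B_a'}{B_a}=\sum_l\frac{2a}{a^2+(\xi-\lambda_l)^2}\le\frac{2\kappa}a=\frac T2.
$$

By partial fractions, $G(s)=\int_{-\infty}^0h(t)e^{-st}\,dt$ on this line, for an exponential sum $h$. Parseval's identity gives

$$
\int_0^\infty t|g|^2e^{-2at}\,dt\le\int_{-\infty}^0t|h|^2e^{-2at}\,dt+\frac T2E_a(g)\le\frac T2E_a(g).
$$

By Markov's inequality, the range $t>T$ contributes at most half of $E_a(g)$. ∎

**Proof of Theorem 3.1.** Set $\alpha=4\kappa/L$ and $\beta=4\kappa/R<\alpha$. Then $\Phi:=\Phi(R)=\max_j\Pi_j(\alpha)/\Pi_j(\beta)$.

*Upper bound.* Fix $\xi\in\mathbb R$, let $\lambda_j$ be a frequency nearest to $\xi$, and write $\Delta_l=\lambda_l-\lambda_j$. For $l\ne j$ we have $|\xi-\lambda_l|\ge|\Delta_l|/2$. Hence the $l$th factor of $|B_\alpha(\beta+i\xi)|^{-2}$ is at most

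$$
\frac{4\alpha^2+(\xi-\lambda_l)^2}{\beta^2+(\xi-\lambda_l)^2}
\le\frac{16\alpha^2+\Delta_l^2}{4\beta^2+\Delta_l^2}
\le\frac{4\alpha^2+\Delta_l^2}{4\beta^2+\Delta_l^2}\exp\left(\frac{12\alpha^2}{\alpha^2+\Delta_l^2}\right).
$$

Because $\sum_{l\ne j}\alpha^2/(\alpha^2+\Delta_l^2)\le\kappa-1$, it follows that

$$
|B_\alpha(\beta+i\xi)|^{-2}\le e^{12(\kappa-1)}\Phi\,W(\xi),\qquad
W(\xi)=1+\sum_l\frac{4\alpha^2}{\beta^2+(\xi-\lambda_l)^2},
$$

where $W$ bounds the remaining factor $l=j$.

Let $p_a(\xi)=a/(\pi(a^2+\xi^2))$ and $H(\xi)=|F(\alpha+i\xi)|^2$. The function $|FB_\alpha|^2$ is bounded and subharmonic on $\operatorname{Re}s\le\alpha$, with boundary values $H$. Thus

$$
|(FB_\alpha)(\beta+i\xi)|^2\le(p_{\alpha-\beta}*H)(\xi).
$$

The identity $p_{\alpha-\beta}*p_\beta=p_\alpha$ gives

$$
p_{\alpha-\beta}*W\le1+4(\alpha/\beta)\mathcal N(\alpha)\le5\kappa\alpha/\beta.
$$

Multiply the two pointwise bounds, integrate in $\xi$, and move the convolution onto $W$. This yields

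$$
\beta E_\beta(g)\le5\kappa\,e^{12(\kappa-1)}\,\Phi\,\alpha E_\alpha(g).
$$

Lemma A.2 gives $\alpha E_\alpha(g)\le8\kappa\|g\|_P^2$. By Lemma A.1, for every $t\in I$,

$$
|g(t)|^2\le2ke^{8\kappa}\beta E_\beta(g)\le80k\kappa^2e^{20\kappa-12}\,\Phi\,\|g\|_P^2\le ke^{21\kappa}\,\Phi\,\|g\|_P^2.
$$

Averaging over $Q$ proves the upper bound.

*Lower bound.* Choose $j$ attaining $\Phi$. Lemma A.1 provides $g$ with $2\alpha E_\alpha(g)=1$ and $|c_j|^2=\Pi_j(\alpha)$. The same lemma at $a=\beta$ gives $2\beta E_\beta(g)\ge\Phi$. Using Lemma A.2 with $T=R$,

$$
\|g\|_I^2\ge\frac{E_\beta(g)}{2R}\ge\frac{\Phi}{16\kappa},\qquad
\|g\|_P^2\le\frac{e^{8\kappa}E_\alpha(g)}L=\frac{e^{8\kappa}}{8\kappa}.
$$

So $\theta:=\|g\|_I^2/\|g\|_P^2\ge e^{-8\kappa}\Phi/2$.

If $\theta\le1$, a single exponential proves the lower bound, since its transfer ratio is one. Otherwise $\|g\|_{I\setminus P}\ge\|g\|_I$. Cover $I\setminus P$, up to endpoints, by at most $2(R-L)/q$ subintervals of length $q$. On one of them, $\|g\|_Q^2\ge\|g\|_I^2/2$, as required.

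Finally, $\mu_P\Phi\le\mu_P|c_j|^2\le\|g\|_P^2\le e^{8\kappa}$, and each factor defining $\Phi$ is at most $(R/L)^2$. ∎

## B Power-Law Scaling and Flattening for Random Frequencies

Scale and translate so that $\ell=1$ and $x_0=0$. Uniform phases make the law of $\mathcal G_m$ invariant under translation. Below, $C$ depends only on $d,A,\delta$ and may change between occurrences. Since $m\le(n+1)^d$, we have $m^{1/d}\le2n$, and fixed powers of $m$ and $n$ can be absorbed into $C^n$. Assumption (2) also gives $\Pr(|\omega|>T)\le C_dA/T$.

We use two known inequalities.

**Lemma B.1 (Remez inequality [15]; Turán–Nazarov inequality [3]).** *Let $E\subset K$ be measurable, with positive volume.*

*(i) If $K\subset\mathbb R^D$ is a convex body and $p$ is a real polynomial of degree at most $r$, then $\sup_K|p|\le(4D|K|/|E|)^r\sup_E|p|$.*

*(ii) If $K$ is a bounded interval and $p$ is a complex linear combination of at most $r+1$ exponentials $e^{i\lambda t}$ with real $\lambda$, then $\sup_K|p|\le(C_0|K|/|E|)^r\sup_E|p|$. The constant $C_0$ is absolute.*

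Write $\zeta=(\omega,b)$, $\zeta_j=(\omega_j,b_j)$, and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. For a multi-index $\gamma$, let $w_\gamma(\zeta)=\omega^\gamma\cos(b+|\gamma|\pi/2)$. For $g=\sum_ja_j\cos(\omega_j\cdot x+b_j)$, we then have

$$
\partial^\gamma g(0)=\sum_ja_jw_\gamma(\zeta_j).\tag{3}
$$

Define real spaces of bounded functions, equipped with the supremum norm:

$$
\mathcal W_r=\langle\omega\rangle^{-r}\operatorname{span}\{w_\gamma:|\gamma|\le r\},\qquad
\mathcal V_r=\langle\omega\rangle^{-r}\operatorname{span}\{\omega^\gamma:|\gamma|\le r,\ |\gamma|\text{ even}\}.
$$

We use $\mathcal V_r$ only for even $r$. The dimensions satisfy $\dim\mathcal W_r=\binom{r+d}{d}$ and $\dim\mathcal V_r\ge\binom{r/2+d}{d}$. Products satisfy $\mathcal V_r\mathcal W_{r'}\subset\mathcal W_{r+r'}$. In particular $\mathcal W_r\subset\mathcal W_{r+2}$, because $1\in\mathcal V_2$.

**Lemma B.2 (Small values).** *There is $C_1=C_1(d,A)\ge1$ such that every $f$ in $\mathcal W_r$ or $\mathcal V_r$ with $\|f\|_\infty\ge1$ satisfies*

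$$
\Pr\big(|f(\zeta)|<\tau^{r+1}\big)\le C_1\tau\qquad(0<\tau\le1).
$$

*Proof.* The point $u=(1,\omega)/\langle\omega\rangle$ has density $\rho(\omega)\langle\omega\rangle^{d+1}\le A$ with respect to surface measure on the sphere $S^d$. Let $p$ be homogeneous of degree $r$, with $\max_{S^d}|p|\ge1$. Apply Lemma B.1(i) in the unit ball to the cone over $\{u\in S^d:|p(u)|<\tau^r\}$. This set has normalized measure at most $4(d+1)\tau$, and is empty if $r=0$. Thus $\Pr(|p(u)|<\tau^r)\le C_dA\tau$. Every $f\in\mathcal V_r$ has the form $p(u)$, which settles that case.

An element of $\mathcal W_r$ has the form $p_1(u)\cos b+p_2(u)\sin b$, with $p_1,p_2$ homogeneous of degree $r$. Choose $b_0$ so that $p=p_1\cos b_0+p_2\sin b_0$ has maximum modulus at least one on $S^d$. Given $u$, the function $f$ is a sinusoid in $b$ with amplitude at least $|p(u)|$. Its modulus falls below $\tau$ times its amplitude with probability at most $\tau$. Adding the two probabilities proves the lemma. ∎

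**Lemma B.3 (Random determinants).** *Let $\mathcal U$ be $\mathcal W_r$ or $\mathcal V_r$, let $1\le s\le\dim\mathcal U$, and put $C_2=1+C_1$. There are deterministic $f_1,\dots,f_s\in\mathcal U$ of norm one such that, for all $\theta>0$,*

$$
\Pr\Big(\big|\det(f_i(\zeta_j))_{i,j\le s}\big|^{1/s}\le\theta^{2r+2}\Big)\le(C_2\theta)^s.
$$

*In particular, the determinant is almost surely nonzero.*

*Proof.* In a finite-dimensional normed space, we can choose each unit vector $f_i$ at distance one from the span of its predecessors. Let $D_i$ be the leading $i\times i$ minor, with $D_0=1$. If $D_{i-1}\ne0$, then $D_i/D_{i-1}=f(\zeta_i)$, where $f$ is the element of $f_i+\operatorname{span}(f_1,\dots,f_{i-1})$ that vanishes at $\zeta_1,\dots,\zeta_{i-1}$.

This function is independent of $\zeta_i$ and has norm at least one. By Lemma B.2, $D_i\ne0$ almost surely, and

$$
\mathbb E\Big[|D_i/D_{i-1}|^{-1/(2r+2)}\,\Big|\,\zeta_1,\dots,\zeta_{i-1}\Big]\le1+\int_1^\infty C_1t^{-2}\,dt=C_2.
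$$

Hence $\mathbb E|D_s|^{-1/(2r+2)}\le C_2^s$. Markov's inequality completes the proof. ∎

The next lemma lets us discard a fixed fraction of the coefficients. Put $\eta=(20d)^{-d}$, and for $c\in\mathbb R^m$ define

$$
[c]_N=\sup\Big\{\Big|\sum_jc_jf(\zeta_j)\Big|:f\in\mathcal W_N,\ \|f\|_\infty\le1\Big\}.
$$

**Lemma B.4 (Uniform control of small subsets).** *Fix $N\in\{n-1,n\}$. With probability at least $1-\delta/4$, every $c\in\mathbb R^m$ and every index set $S$ with $|S|\le\eta m$ satisfy*

$$
\|c\|_1\le C^n\Big([c]_N+\sum_{j\notin S}|c_j|\Big).
$$

*Proof.* The claim is trivial if $\eta m<1$. For $1\le s\le\eta m$, set $r_s=2\lceil ds^{1/d}\rceil$, and let $r_s'\in\{r_s,r_s+1\}$ have the parity of $N$. Both $\mathcal V_{r_s}$ and $\mathcal W_{r_s'}$ have dimension at least $s$. Also

$$
r_s+r_s'+1\le10ds^{1/d}\le m^{1/d}/2\le n,
$$

so $\mathcal V_{r_s}\mathcal W_{r_s'}\subset\mathcal W_N$.

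Take $v_1,\dots,v_s\in\mathcal V_{r_s}$ and $f_1,\dots,f_s\in\mathcal W_{r_s'}$ from Lemma B.3, and put $\theta_s=\delta s/(16eC_2m)$. There are at most $(em/s)^s$ index sets of size $s$. Outside an event of probability $2\sum_{s\ge1}(\delta/16)^s\le\delta/4$, the matrices $V=(v_i(\zeta_j))$ and $W=(f_i(\zeta_j))$ therefore satisfy

$$
|\det V\det W|^{1/s}\ge\theta_s^{4r_s+6}\tag{4}
$$

for every $s\le\eta m$ and every choice of $s$ indices $j$. We work on this event.

Suppose first that $c\ne0$ has at most $\eta m$ nonzero entries. Relabel so that $|c_1|\ge|c_2|\ge\cdots$, and write $\varepsilon=[c]_N$ and $M_s=|c_1\cdots c_s|^{1/s}$. Form $V$ and $W$ from the first $s$ indices, where $s\le\eta m$. Since $v_if_{i'}\in\mathcal W_N$ has norm at most one, every entry of $V\operatorname{diag}(c_1,\dots,c_s)W^\top$ satisfies

$$
\Big|\sum_{j\le s}c_jv_i(\zeta_j)f_{i'}(\zeta_j)\Big|\le\varepsilon+m|c_{s+1}|.
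$$

Hadamard's inequality and (4) give

$$
M_s\le K_s\max\{\varepsilon,|c_{s+1}|\},\qquad K_s=2ms\,\theta_s^{-4r_s-6}.\tag{5}
$$

Let $t\ge1$ be the first index with $|c_{t+1}|\le\varepsilon$. Then $t\le\eta m$, and $M_t\le K_t\varepsilon$ by (5). For $s<t$, inequality (5) gives $|c_{s+1}|\ge M_s/K_s$, and hence $M_{s+1}\ge M_sK_s^{-1/(s+1)}$. Therefore

$$
|c_1|=M_1\le\varepsilon\,K_t\prod_{s<t}K_s^{1/(s+1)}.
$$

Now $\log K_s\le\log(2m^2)+Cs^{1/d}\log(em/s)\le C(ms)^{1/(2d)}$. Consequently

$$
\log K_t+\sum_{s<t}\frac{\log K_s}{s+1}\le Cm^{1/d}\le Cn,
$$

which gives $\|c\|_1\le m|c_1|\le C^n[c]_N$.

For general $c$, apply this bound to its restriction $c_S$, and use $[c_S]_N\le[c]_N+\sum_{j\notin S}|c_j|$. ∎

**Lemma B.5 (Coefficients from derivatives).** *With probability at least $1-\delta$, every $g=\sum_ja_j\cos(\omega_j\cdot x+b_j)$ satisfies*

$$
\sum_j|a_j|\langle\omega_j\rangle^n\le C^n\max_{|\gamma|\le n}|\partial^\gamma g(0)|.
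$$

*Proof.* We have $\dim\mathcal W_n\ge m$. For each $j$, the construction in Lemma B.3 gives, after normalization, a function $h_j\in\mathcal W_n$ of norm one that vanishes at all $\zeta_i$ with $i\ne j$ and depends only on those points.

Put $\tau=\eta\delta/(4C_1)$ and $S=\{j:|h_j(\zeta_j)|<\tau^{n+1}\}$. Lemma B.2 gives $\mathbb E|S|\le\eta\delta m/4$, so $|S|\le\eta m$ with probability at least $1-\delta/4$. For $j\notin S$, testing against $h_j$ gives $|c_j|\le\tau^{-n-1}[c]_n$. Together with Lemma B.4, this shows that with probability at least $1-\delta/2$,

$$
\|c\|_1\le C^n[c]_n\quad\text{for all }c\in\mathbb R^m.
$$

Take $c_j=a_j\langle\omega_j\rangle^n$. For $f=\langle\omega\rangle^{-n}\sum_\gamma y_\gamma w_\gamma\in\mathcal W_n$, identity (3) gives

$$
\sum_jc_jf(\zeta_j)=\sum_\gamma y_\gamma\partial^\gamma g(0).
$$

It remains to check that $\sum|y_\gamma|\le C^n\|f\|_\infty$. Setting $b=0$ and $b=\pi/2$ in $\langle\omega\rangle^nf$ isolates the even and odd terms. Each is a polynomial of degree at most $n$, bounded by $C^n\|f\|_\infty$ on $[-1,1]^d$. Expanding it in tensor Chebyshev polynomials bounds the sum of the moduli of its monomial coefficients by $C^n\|f\|_\infty$. ∎

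The lower bound needs one more estimate. Write $\sigma_x=\min\{|x|/n,1\}$.

**Lemma B.6 (Distance from polynomials).** *For every $\varepsilon>0$ there are $T\ge1$ and $\tau\in(0,1]$, depending only on $d,A,\varepsilon$, with the following property. For each fixed $x\ne0$ and $w\in\operatorname{span}\{w_\gamma:|\gamma|<n\}$, with probability at least $1-\varepsilon$,*

$$
|\omega|\le T\quad\text{and}\quad|\cos(\omega\cdot x+b)-w(\zeta)|\ge\tau(\tau\sigma_x/4)^n.
$$

*Proof.* Since $w_\gamma=\operatorname{Re}(e^{ib}(i\omega)^\gamma)$, the difference equals $\operatorname{Re}(e^{ib}F(\omega))$. Here $F(\omega)=e^{i\omega\cdot x}-p(\omega)$ for a complex polynomial $p$ of degree less than $n$.

Take a cube of side $2T$, centered at the origin, with an edge parallel to $x$. Consider any segment crossing it in that direction. On this segment, the $n$th difference of $F$ with step $\sigma_x/|x|\le1/n$ has modulus $(2\sin(\sigma_x/2))^n\ge(\sigma_x/2)^n$. Hence $\sup|F|\ge(\sigma_x/4)^n$ on the segment.

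A univariate polynomial of degree less than $n$ is a locally uniform limit of sums of $n$ exponentials: substitute $(e^{iht}-1)/(ih)$ for $t$ and let $h\to0$. Lemma B.1(ii) therefore applies to $F$ on the segment, with $r=n$. The set where $|F|<(\tau\sigma_x/4)^n$ occupies at most a fraction $C_0\tau$ of the segment. By Fubini's theorem, the same holds in the cube.

The density of $\omega$ is at most $A$. Given $\omega$, we have $|\operatorname{Re}(e^{ib}F)|<\tau|F|$ with probability at most $\tau$. The total failure probability is thus at most

$$
C_dA/T+AC_0(2T)^d\tau+\tau.
$$

Choose $T$ large and then $\tau$ small. ∎

**Proof of Theorem 3.2(a).** Work on the event of Lemma B.5. Let $g=\sum_ja_j\cos(\omega_j\cdot x+b_j)$ have $\|g\|_P=1$.

Let $\chi$ be the $2n$-fold convolution of the uniform density on $P/(2n)$. It is even and supported in $P$, with $\widehat\chi\ge0$ and $\widehat\chi(0)=1$. A first partial derivative of one factor is a measure of total variation $4n/L$. Placing each derivative on a different factor gives

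$$
\|\partial^\gamma\chi\|_{L^2(\mathbb R^d)}\le(4n/L)^{|\gamma|}(2n/L)^{d/2}\qquad(|\gamma|\le n).
$$

Fix $j$ and put $\chi_j(x)=\chi(x)\cos(\omega_j\cdot x)$. Since $\chi_j$ is real and even,

$$
g*\chi_j=\sum_ia_i\widehat{\chi_j}(\omega_i)\cos(\omega_i\cdot x+b_i)\in\mathcal G_m,\qquad
\widehat{\chi_j}(\omega_j)=\frac{1+\widehat\chi(2\omega_j)}2\ge\frac12.
$$

Leibniz's rule, Cauchy–Schwarz, and $n/L\ge1$ give

$$
|\partial^\gamma(g*\chi_j)(0)|\le(2n)^{d/2}(4n/L+|\omega_j|)^n\qquad(|\gamma|\le n).
$$

Applying Lemma B.5 to $g*\chi_j$, we obtain

$$
|a_j|\langle\omega_j\rangle^n\le C^n(n/L+|\omega_j|)^n.\tag{6}
$$

In particular,

$$
\sup_{\mathbb R^d}|g|\le\sum_j|a_j|\le(Cn/L)^n.\tag{7}
$$

For the power law, split the frequencies at $n/L$. By (6), those with $|\omega_j|>n/L$ have $|a_j|\le C^n$, and the others have $|a_j||\omega_j|^n\le(Cn/L)^n$. Let $p$ be the Taylor polynomial of degree $n-1$, at the origin, of the sum over the latter frequencies. Since $n!\ge(n/e)^n$,

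$$
|g(x)-p(x)|\le C^n\big(1+(|x|/L)^n\big)\qquad(x\in\mathbb R^d).
$$

On at least half of $P$ we have $|g|\le\sqrt2$, and hence $|p|\le C^n$. Lemma B.1(i) gives $\sup_P|p|\le C^n$.

Every line through the origin meets $P$ in a centered segment of length at least $L$. Applying Lemma B.1(i) on that line gives $|p(x)|\le(CR/L)^n$ for $|x|\le R$. Thus $|g(x)|\le(CR/L)^n$ for $|x|\le R$. Combine this with (7), square, and average over $Q$. ∎

**Proof of Theorem 3.2(b).** Discarding features can only decrease $\Gamma$. We may therefore assume $m=\binom{n-1+d}{d}+1$, which leaves $n$ unchanged.

By counting dimensions, there is $a\ne0$ for which $g=\sum_ja_j\cos(\omega_j\cdot x+b_j)$ satisfies $\partial^\gamma g(0)=0$ whenever $|\gamma|<n$. Put $c_j=a_j\langle\omega_j\rangle^{n-1}$, and normalize so that $\|c\|_1=1$. By (3), $[c]_{n-1}=0$.

With probability at least $1-\delta/4$, we have $\max_j|\omega_j|\le Cm$. Taylor's theorem then gives

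$$
\|g\|_P\le\frac{(\sqrt d\,L)^n}{n!}\sum_j|a_j||\omega_j|^n\le(CL/n)^n.\tag{8}
$$

We next bound $g$ from below on $Q$. Fix $x\ne0$. Let $w_{j,x}\in\operatorname{span}\{w_\gamma:|\gamma|<n\}$ interpolate $\zeta\mapsto\cos(\omega\cdot x+b)$ at the $m-1$ points $\zeta_i$ with $i\ne j$. By Lemma B.3, almost surely these interpolants exist and are unique for all $j$ and $x$. Each $w_{j,x}$ is independent of $\zeta_j$. Identity (3) gives $\sum_ia_iw_{j,x}(\zeta_i)=0$, so for every $j$,

$$
g(x)=a_j\big(\cos(\omega_j\cdot x+b_j)-w_{j,x}(\zeta_j)\big).\tag{9}
$$

Apply Lemma B.6 with $\varepsilon=\eta\delta/8$ to $\zeta_j$ and $w_{j,x}$, conditionally on the other points. Let $S_x$ be the set of indices for which its conclusion fails. Markov's inequality gives $\Pr(|S_x|>\eta m)\le\delta/8$.

Let $Q'$ be $Q$ conditioned on $\{|x|\ge R\}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/4$ the set

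$$
X=\{x:|x|\ge R,\ |S_x|\le\eta m\}
$$

has $Q'(X)\ge1/2$, and hence $Q(X)\ge1/4$.

On the event of Lemma B.4 with $N=n-1$, identity (9) shows that every $x\in X$ satisfies

$$
1=\|c\|_1\le C^n\sum_{j\notin S_x}|a_j|\langle\omega_j\rangle^{n-1}\le C^n\sigma_x^{-n}|g(x)|.
$$

Therefore $\|g\|_Q\ge C^{-n}\min\{R/n,1\}^n$. In particular, $g$ is a nonzero analytic function, so $\|g\|_P>0$. The three events used hold together with probability at least $1-\delta$. On their intersection, (8) gives

$$
\Gamma(\mathcal G_m;P,Q)\ge\frac{\|g\|_Q^2}{\|g\|_P^2}\ge\left(\frac{\min\{R,n\}}{CL}\right)^{2n}.\qquad∎
$$
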